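\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\epsilon}{\varepsilon}

\title{Strongly Monotone Operators Are Sums of Two Acyclic Ones,\\ up to a Sharp Growth Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shugart [arXiv:2604.22570] showed that a sum of two acyclic monotone operators need not be acyclic. We ask which operators are such sums. On $\R^d$ with $d\ge2$, we prove that every strongly monotone operator of growth $O(M(|x|))$ is one if and only if $\int^\infty dr/M(r)=\infty$. For $C^1$ operators, no growth condition is needed.
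\end{abstract}

\section{Introduction}

Throughout, $d\ge 2$, and an \emph{operator} $F$ assigns a nonempty set $F(x)\subset\R^d$ to each $x\in\R^d$. It is \emph{$n$-cyclically monotone} if
\[
\sum_{i=1}^n\ip{u_i}{x_i-x_{i+1}}\ge0\qquad\text{whenever $u_i\in F(x_i)$ and $x_{n+1}=x_1$.}
\]
The case $n=2$ is \emph{monotonicity}, and subdifferentials of convex functions satisfy the inequality for all $n$. A maximally monotone operator $F$ is \emph{strongly monotone} if $F-\mu\,\Id$ is monotone for some $\mu>0$. A maximally monotone operator $S$ is \emph{acyclic} if $S=\partial h+R$, with $h$ convex and $R$ monotone, forces $h$ to be affine. Asplund~\cite{asplund} proved that every single-valued maximally monotone operator is a convex gradient plus an acyclic operator. Acyclic operators are therefore viewed as the nonlinear counterpart of skew matrices. Few nonlinear examples are known explicitly; see Borwein and Wiersma~\cite{bw} and Lee, Ryu, and Yun~\cite{lry}.

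Shugart~\cite{shugart}, answering a question from~\cite{bw}, found two acyclic operators on $\R^2$ that add up to a nonconstant convex gradient. His summands are the acyclic parts of two saddle operators, so their sum is not prescribed in advance. This suggests the reverse question: \emph{which operators are sums of two acyclic ones?} Is the identity such a sum? Is every strongly monotone operator?

We show that the answer to the last question is decided by Osgood's integral. Every strongly monotone operator of growth $|x|\log|x|$ is a sum of two acyclic operators, and some of growth $|x|\log^2|x|$ are not (Theorem~\ref{thm:main}). In particular, for Lipschitz strongly monotone operators, the gradient in Asplund's theorem can be traded for a second acyclic term. The summands can also be made to resemble gradients: for each $n$, the identity is a sum of two $C^\infty$ acyclic operators that are $n$-cyclically monotone. We know of no earlier nonconstant acyclic operator that is even $3$-cyclically monotone. Our counterexamples are set-valued. Some roughness is unavoidable, because every $C^1$ strongly monotone operator is a sum of two acyclic operators, however fast it grows (Theorem~\ref{thm:smooth}).

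The proofs borrow several ideas. We add and subtract one perturbation, as in~\cite{shugart}. Our mechanism for acyclicity is modeled on the example in~\cite{bw}, which extends a quarter turn of the unit disc by keeping it constant along tangent half-lines. The counterexample is a quantitative analogue, for monotone summands, of the indecomposability of polyhedral convex functions studied by Johansen~\cite{johansen}. The covering argument for Theorem~\ref{thm:smooth} is standard for differential inclusions~\cite{dm}.

\section{Preliminaries}

We use four facts. The first is standard; see~\cite[Chapter 12]{rw}, \cite[Section 7]{phelps}, and~\cite{qi}. Recall that our operators have full domain.

\begin{lemma}[Maximality]\label{lem:max}
A monotone operator is maximal if and only if it is locally bounded and has a closed graph and convex values. Finite sums of maximally monotone operators are maximally monotone. A monotone map defined on a dense subset of $\R^d$ has exactly one maximally monotone extension, and this extension has full domain.
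\end{lemma}

\begin{lemma}[Cocoercivity]\label{lem:coco}
Let $X$ be an open ball or $\R^d$. Let $h$ be convex and differentiable on $X$, with $\ip{\nabla h(x)-\nabla h(x')}{x-x'}\le L|x-x'|^2$ for $x,x'\in X$. Then, on $X$,
\[
|\nabla h(x)-\nabla h(x')|^2\le L\ip{\nabla h(x)-\nabla h(x')}{x-x'}.
\]
If $X=\R^d$, then also $h(x')\ge h(x)+\ip{\nabla h(x)}{x'-x}+\frac1{2L}|\nabla h(x')-\nabla h(x)|^2$.
\end{lemma}
\begin{proof}
For smooth $h$, we have $\nabla h(x)-\nabla h(x')=H(x-x')$ with $H$ symmetric and $0\preceq H\preceq LI$, so $H^2\preceq LH$. Mollification gives the first claim in general. The second is in~\cite[Theorem 2.1.5]{nesterov}.
\end{proof}

For a cycle $\mathbf x=(x_1,\dots,x_n)$, write $E(\mathbf x)=\sum_i|x_i-x_{i+1}|^2$. Note that $\sum_i\ip{x_i}{x_i-x_{i+1}}=E(\mathbf x)/2$.

\begin{lemma}[Small perturbations of the identity]\label{lem:cycle}
Every cycle satisfies $\diam(\mathbf x)\sum_i|x_i-x_{i+1}|\le\frac n2E(\mathbf x)$. Hence $\sum_i\ip{x_i+b_i}{x_i-x_{i+1}}\ge0$ whenever all $|b_i|\le\diam(\mathbf x)/n$. In particular, $\Id+W$ is $n$-cyclically monotone if $W$ is $\frac1n$-Lipschitz.
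\end{lemma}
\begin{proof}
The diameter is at most half the length of the cycle, and the squared length is at most $nE(\mathbf x)$. For the last claim, take $b_i=W(x_i)-W(x_1)$.
\end{proof}

A map is \emph{skew-affine} if it is a skew-symmetric linear map plus a constant. The last fact is a stable version of the description of bimonotone maps in~\cite[Proposition 1.3]{bianchi}.

\begin{lemma}[Nearly bimonotone implies nearly skew]\label{lem:skew}
Let $X\subset\R^d$ contain a closed ball of radius $\rho$ and have diameter at most $\kappa\rho$. If $S:X\to\R^d$ satisfies $|\ip{S(x)-S(x')}{x-x'}|\le\mu|x-x'|^2$, then $|S-A|\le C(d,\kappa)\mu\rho$ on $X$ for some skew-affine $A$.
\end{lemma}
\begin{proof}
We may take the ball to be the unit ball. After subtracting a skew-affine map, $S(0)=0$ and the matrix $\ip{S(e_i)}{e_j}$ is symmetric. Then $\ip{S(x)}x=O(\mu)$, and hence $\ip{S(x)}{x'}+\ip{S(x')}{x}=O(\mu)$ for all $x,x'\in X$. Taking $(x,x')=(e_i,e_j)$ gives $S(e_i)=O(\mu)$. Taking $x'=e_i$ then gives $S(x)=O(\mu)$.
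\end{proof}

\section{Main Results}

Let $M:[0,\infty)\to[1,\infty)$ be nondecreasing, with $M(r)\ge r$. We say that $F$ has \emph{growth $M$} if there is a constant $C$ such that $|u|\le CM(|x|)$ for all $x$ and all $u\in F(x)$.

\begin{theorem}[Main result]\label{thm:main}
Every strongly monotone operator of growth $M$ is a sum of two acyclic operators if and only if $\int_0^\infty dr/M(r)=\infty$. Specifically:
\begin{enumerate}
\item[(i)] Suppose that the integral diverges. Let $F$ be maximally monotone of growth $M$, with $F-\mu\,\Id$ $n$-cyclically monotone for some $\mu>0$ and $n\ge2$. Then $F=S_++S_-$, where $S_\pm$ are acyclic and $n$-cyclically monotone. They are continuous, Lipschitz, or $C^k$ $(k\le\infty)$ whenever $F$ is.
\item[(ii)] Suppose that the integral converges, and let $N\ge2$. Then there is a strongly convex function whose subdifferential has growth $M$ and is not a sum of $N$ acyclic operators.
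\end{enumerate}
\end{theorem}

Write $\sym DF$ for the symmetric part of the Jacobian of $F$.

\begin{theorem}[No threshold for $C^1$ operators]\label{thm:smooth}
If $F:\R^d\to\R^d$ is $C^1$ and $\sym DF$ is positive definite at every point, then $F$ is a sum of two locally Lipschitz acyclic operators.
\end{theorem}

\subsection{Twisted shells}

Write points of $\R^d$ as $(z,w)\in\R^2\times\R^{d-2}$. Let $K(z,w)=(Jz,0)$, where $J$ is the rotation by $\pi/2$. For $\epsilon>0$ and $0<s_0<s_1$, consider the set and the map
\[
\Omega=\{sy+\epsilon Ky:\ |y|=1,\ s_0<s<s_1\},\qquad \beta(sy+\epsilon Ky)=y .
\]
We call $\Omega$ a \emph{twisted shell}. For $x=(z,w)\neq0$, the quantity $|(sI+\epsilon K)^{-1}x|^2=|z|^2/(s^2+\epsilon^2)+|w|^2/s^2$ has negative derivative in $s$. Thus $\Omega$ is the open region between two ellipsoids, and $\beta$ is well defined and smooth. The convex hull of $\Omega$ is the interior of the outer ellipsoid, which contains the ball $\{|x|\le s_0\}$.

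\begin{lemma}[Twisted shells exclude gradients]\label{lem:shell}
Let $S=\partial h+R$ with $h$ convex and $R$ monotone. If $S$ equals $\beta$ plus a skew-affine map on $\Omega$, then $h$ is affine on the convex hull of $\Omega$.
\end{lemma}
\begin{proof}
On $\Omega$ the operator $S$ is single-valued, so $h$ is differentiable there, and
\[
\ip{\nabla h(x)-\nabla h(x')}{x-x'}\le\ip{\beta(x)-\beta(x')}{x-x'} .
\]
By Lemma~\ref{lem:coco}, $\nabla h$ is locally Lipschitz on $\Omega$ and constant on each segment $\{\beta=y\}$. Hence $q=\nabla h(x)$ and $c=\ip{\nabla h(x)}{x}-h(x)$ depend only on $y=\beta(x)$.

Let $y(t)$ be a smooth curve in the unit sphere, defined on a compact interval, and put $x(t)=sy(t)+\epsilon Ky(t)$. For almost every $t$, we have $\dot c=\ip{\dot q}{x}=s\ip{\dot q}{y}+\epsilon\ip{\dot q}{Ky}$. Comparing two values of $s$, and using Lemma~\ref{lem:coco} again, gives
\begin{equation}\label{eq:curve}
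\ip{\dot q}{y}=0,\qquad \dot c=\epsilon\ip{\dot q}{Ky},\qquad |\dot q|^2\le L\ip{\dot q}{\dot x}
\end{equation}
almost everywhere, for some constant $L$.

We first take the circle $y(t)=(e^{tJ}z,w)$. Here $\dot x=sKy+\epsilon\big((0,w)-y\big)$, so
\[
\ip{\dot q}{\dot x}=\frac{d}{dt}\Big(\frac s\epsilon\,c+\epsilon\ip{q}{(0,w)}\Big).
\]
This integrates to zero over a period. By~\eqref{eq:curve}, $q$ is constant on the circle. If $d=2$, this circle is the whole sphere.

If $d\ge3$, take $y(t)=(e\cos t,\,\omega\sin t)$ for $0\le t\le\pi/2$, where $e\in\R^2$ and $\omega\in\R^{d-2}$ are unit vectors. By the previous step, $q(y(t))$ does not depend on $e$. The identity $\ip{\dot q}{y}=0$ for $e=\pm e_1,\pm e_2$ shows that $\dot q$ is orthogonal to $\R^2\times\R\omega$. This subspace contains $\dot x$, so $\dot q=0$ by~\eqref{eq:curve}. These curves join every point of the sphere to the circle $\{w=0\}$.

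In both cases $\nabla h$ is a constant $q$ on $\Omega$. Every point of $\Omega$ therefore minimizes the convex function $h-\ip q\cdot$, and so does every point of its convex hull.
\end{proof}

The lemma holds however small the twist $\epsilon$ is. This lets us insert a twisted shell into the identity without violating any cycle inequality of a given length.

\begin{lemma}[Inserting a shell]\label{lem:insert}
For every $n\ge2$ there is a $C^\infty$ map $U$, supported in $\{\frac34\le|x|\le\frac54\}$ and with $|U|\le\frac1{8n}$, such that $\Id+U$ and $\Id-U$ are $n$-cyclically monotone, and $\Id+U=\beta$ on a twisted shell $\Omega\subset\{\frac12<|x|<2\}$ with $s_0>\frac12$.
\end{lemma}
\begin{proof}
Fix a smooth compactly supported $\sigma:\R\to\R$ with $\sigma(t)=t$ on $[-1,1]$ and $-\frac12\le\sigma'\le1$. For small $\tau>0$, put
\[
\alpha(r)=r-\tau\sigma\big((r-1)/\tau\big),\qquad P(x)=\alpha(|x|)\,x/|x| .
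\]
Then $P=\Id$ outside $\{\frac34<|x|<\frac54\}$, and $|P-\Id|\le\frac1{16n}$. Moreover $P=\nabla\psi$ for a smooth radial function $\psi$, whose Hessian eigenvalues $\alpha'(r)$ and $\alpha(r)/r$ lie in $[0,\frac32]$.

Let $V$ be a smooth map supported in $\{\frac34<|y|<\frac54\}$, with $V(y)=Ky$ for $|y|=1$. For small $\epsilon>0$, define $B(x)$ as the unique fixed point of the contraction
\[
y\mapsto P(x-\epsilon V(y)).
\]
Substitution shows that $B=\Id$ outside $\{\frac34<|x|<\frac54\}$, and that $B(sy+\epsilon Ky)=y$ when $|y|=1$ and $|s-1|<\tau$. By the implicit function theorem, $B$ is smooth jointly in $(\epsilon,x)$, so $B-P\to0$ in $C^1(\R^d)$ as $\epsilon\to0$. Set $U=B-\Id$. For small $\epsilon$, only the two monotonicity claims remain to be checked.

First, $\Id-U=\nabla(\frac34|x|^2-\psi)+(\frac12\Id+P-B)$. The first term is a convex gradient, and Lemma~\ref{lem:cycle} applies to twice the second term when $\epsilon$ is small.

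Next, given a cycle $\mathbf x$, put $y_i=B(x_i)$ and $\tilde x_i=x_i-\epsilon V(y_i)$, so that $y_i=\nabla\psi(\tilde x_i)$. Lemmas~\ref{lem:coco} and~\ref{lem:cycle} give
\begin{align*}
\sum_i\ip{y_i}{x_i-x_{i+1}}
&=\sum_i\ip{y_i}{\tilde x_i-\tilde x_{i+1}}+\epsilon\sum_i\ip{y_i-y_1}{V(y_i)-V(y_{i+1})}\\
&\ge\Big(\frac13-\frac{\epsilon n}{2}\operatorname{Lip}(V)\Big)E(\mathbf y),
\end{align*}
which is nonnegative for small $\epsilon$.
\end{proof}

\subsection{Constructing the summands}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
After multiplying $F$ and $M$ by constants, we may assume that $G=F-2\,\Id$ is $n$-cyclically monotone and that $|u|\le M(|x|)$ for $u\in G(x)$. Because the integral diverges, there are radii $R_k>0$ with $R_{k+1}>4R_k$ and a smooth function $\chi:[0,\infty)\to[0,1]$, constant near $0$, such that
\[
|\chi'(r)|\le\frac1{2nM(r)},\qquad
\chi=\begin{cases}0&\text{on $[R_k/2,2R_k]$ for even $k$,}\\ 1&\text{on $[R_k/2,2R_k]$ for odd $k$.}\end{cases}
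\]
Let $\Sigma_k=\{R_k/2\le|x|\le2R_k\}$. With $U$ from Lemma~\ref{lem:insert}, define $W(x)=\sum_k(-1)^kR_kU(x/R_k)$ and
\[
S_+(x)=\chi(|x|)\,G(x)+x+W(x),\qquad S_-(x)=\big(1-\chi(|x|)\big)G(x)+x-W(x).
\]
Since $G$ has convex values, $S_++S_-=F$. The regularity claims follow from these formulas; for the Lipschitz claim, use that $\chi'(|x|)G(x)$ and $DW$ are bounded. We now treat $S_+$. The argument for $S_-$ is the same with the parities exchanged.

We first show that $S_+$ is $n$-cyclically monotone. If a cycle $\mathbf x$ lies in a single $\Sigma_k$, then $\chi$ is constant on it, and the cycle inequality follows from Lemma~\ref{lem:insert}. Suppose that it does not. If $W(x_i)\ne0$, then $\frac34R_k\le|x_i|\le\frac54R_k$ for some $k$. The cycle leaves $\Sigma_k$, so $\diam(\mathbf x)\ge R_k/4$. Hence $|W(x_i)|\le\diam(\mathbf x)/(2n)$ for all $i$. Now let $\rho=\max_i|x_i|$ and $u_i\in G(x_i)$. Since $M$ is nondecreasing,
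\[
\big|\chi(|x_i|)-\chi(\rho)\big|\,|u_i|\le\frac{\rho-|x_i|}{2n}\le\frac{\diam(\mathbf x)}{2n}.
\]
Thus each element of $S_+(x_i)$ has the form $\chi(\rho)u_i+x_i+b_i$ with $|b_i|\le\diam(\mathbf x)/n$. The cycle inequality follows from that for $G$ and Lemma~\ref{lem:cycle}. In particular $S_+$ is monotone, and it is maximal by Lemma~\ref{lem:max}.

It remains to prove acyclicity. Let $S_+=\partial h+R$ with $h$ convex and $R$ monotone. For even $k$, we have $S_+(R_kx)/R_k=\beta(x)$ on $\Omega$. Lemma~\ref{lem:shell}, applied to $h(R_k\,\cdot)/R_k^2$, shows that $h$ is affine on $\{|x|\le R_k/2\}$. Since $R_k\to\infty$, the function $h$ is affine.
\end{proof}

Without a growth bound, we cannot pass $G$ from one summand to the other in this way. For $C^1$ operators we use many small shells instead.

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We first build one block. Let $\epsilon=\frac13$ and $T_0=(I+\epsilon K)^{-1}$, so that $H_0=\sym T_0\succeq\frac9{10}I$. Put
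\[
\varphi(y)=\max\big\{\tfrac38|y|^2,\ \tfrac12|y|^2-\tfrac18\big\},\qquad B=(\partial\varphi+\epsilon K)^{-1}.
\]
Since $\varphi$ is $\frac34$-strongly convex, $B$ is everywhere defined, monotone, and $\frac43$-Lipschitz. Hence $0\preceq\sym DB\preceq\frac32H_0$ almost everywhere. Outside the ellipsoid $X=\{|T_0x|\le1\}$, we have $B=T_0$. For $|y|=1$, we have $\partial\varphi(y)=[\frac34,1]\,y$. So $B=\beta$ on a twisted shell whose convex hull is the interior of $X$.

Let $T$ be any affine map with $H=\sym DT\succ0$, and choose $Q$ with $Q^\top H_0Q=H$. For $x_0\in\R^d$ and $\rho>0$, the \emph{block}
\[
Z(x)=\rho\,Q^\top(B-T_0)\big(Q(x-x_0)/\rho\big)
\]
is supported in the ellipsoid $x_0+\rho Q^{-1}X$. Its Lipschitz constant does not depend on $x_0$ or $\rho$, and $0\preceq\sym D(T+Z)\preceq\frac32H$. Moreover, $T+Z$ differs from $\rho Q^\top B(Q(\cdot-x_0)/\rho)$ by a skew-affine map. After an affine change of variables, Lemma~\ref{lem:shell} therefore gives the following: if $\partial h+R=T+Z$ on this ellipsoid, with $h$ convex and $R$ monotone, then $h$ is affine on the ellipsoid.

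Now put $H_F=\frac12\sym DF$. For $k\ge1$, let $\Sigma_k=\{3k<|x|<3k+1\}$, and let $\zeta_k$ be a smooth cutoff that equals $1$ on $\Sigma_k$ and is supported in $\{3k-1<|x|<3k+2\}$. The piecewise affine interpolants of $F/2$ on regular simplicial grids converge to $F/2$ in $W^{1,\infty}_{\rm loc}$ as the mesh tends to zero. So one of them, $T_k$, satisfies
\[
-\tfrac13H_F\preceq\sym D\big(\zeta_k(T_k-F/2)\big)\preceq\tfrac13H_F\qquad\text{almost everywhere.}
\]
In particular, $0\prec\sym DT_k\preceq\frac43H_F$ almost everywhere on $\Sigma_k$.

Only finitely many open simplices of the grid meet $\Sigma_k$. By Vitali's covering theorem, we can fill the intersection of each with $\Sigma_k$, up to a null set, by disjoint ellipsoids of blocks for the corresponding affine piece of $T_k$. Let $W_k$ be $\zeta_k(T_k-F/2)$ plus the sum of all these blocks. The blocks have disjoint supports and a common Lipschitz bound, so $W_k$ is Lipschitz. Since $\frac32\cdot\frac43=2$, we have $-H_F\preceq\sym DW_k\preceq H_F$ almost everywhere. Hence
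\[
S_\pm=\tfrac12F\pm\sum_k(-1)^kW_k
\]
are locally Lipschitz and monotone, and their sum is $F$.

Suppose that $S_+=\partial h+R$ with $h$ convex and $R$ monotone. By Lemma~\ref{lem:coco}, $\nabla h$ is locally Lipschitz. For even $k$ it is constant on each ellipsoid in $\Sigma_k$, so its derivative vanishes almost everywhere on the connected open set $\Sigma_k$. Thus $h$ is affine on $\Sigma_k$, and hence on its convex hull. Letting $k\to\infty$ shows that $h$ is affine. For $S_-$, use odd $k$.
\end{proof}

\subsection{The counterexample}

Assume now that $\int_0^\infty dr/M(r)<\infty$. For $k\ge0$, set
\[
r_k=8^k,\qquad \delta_k=\sum_{j\ge0}2^{-|k-j|}\frac{r_j}{M(r_j/2)},\qquad a_k=\frac{r_k}{\delta_k}.
\]
Comparison with the integral gives $\sum_k\delta_k<\infty$. Also $\frac12\le\delta_{k+1}/\delta_k\le2$, and
\begin{equation}\label{eq:ak}
4\le a_{k+1}/a_k\le16,\qquad a_k\le M(r_k/2).
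\end{equation}
Let the unit vectors $v_0,\dots,v_d$ be the vertices of a regular simplex centered at $0$, and extend this sequence with period $d+1$. Write $t_i=\ip{v_i}x$. Over one period, the $t_i$ can be any $d+1$ numbers with sum zero, and $|x|\le d\max_it_i$. Consider
\[
\ell_k(x)=a_k(t_k-r_k),\qquad g=\sup_{k\ge0}\ell_k,\qquad F=\partial g+\mu\,\Id,
\]
where $\mu>0$ will be small. Put $p_k=\nabla\ell_k=a_kv_k$, and call $C_k=\{g=\ell_k\}$ the $k$th \emph{cell}. Let $\mathcal A$ be the $(d+1)$-dimensional space of affine functions on $\R^d$, and let $\Lambda=2d\cdot8^{d+1}$.

\begin{lemma}[Geometry of the cells]\label{lem:cells}
The function $g$ is locally a finite maximum, and the following hold.
\begin{enumerate}
\item[(a)] On $C_k$ we have $|x|\le\Lambda r_k$. If $k\ge1$, we also have $|x|\ge r_k/2$.
\item[(b)] If $j<k\le j+d+1$, then there is a ball of radius $r_k/(2d)$, centered on $\{\ell_j=\ell_k\}$, on which $\ell_i<\ell_j$ for all $i\notin\{j,k\}$.
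\item[(c)] For each $k$, the functions $\ell_i-\ell_k$ with $k<i\le k+d+1$ form a basis of $\mathcal A$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use only the ratio bounds in~\eqref{eq:ak}. Write $k'=k+d+1$.

(a) If $k\ge1$ and $|x|<r_k/2$, then $\ell_k(x)<-2a_0r_k<\ell_0(x)$. This gives the lower bound and the local finiteness. On $C_k$, the inequality $\ell_{k'}\le\ell_k$ gives $t_k\le2r_{k'}$. For $k<i<k'$, the inequality $\ell_i\le\ell_k$ then gives $t_i\le r_i+r_{k'}/2\le2r_{k'}$. So $|x|\le2dr_{k'}$.

(b) We specify the center by its coordinates $t_i$. If $k=j+d+1$, take $t_j=t_k=(a_kr_k-a_jr_j)/(a_k-a_j)$. Otherwise take $t_j=r_k$ and $t_k=r_k+a_j(r_k-r_j)/a_k$. In both cases $\ell_j=\ell_k$ and $t_j,t_k\in[r_k,2r_k]$. Give the remaining coordinates a common value that makes the sum zero. This is possible because $d\ge2$, and the value is at most $-r_k/d$.

On the ball, each $t_i$ moves by at most $r_k/(2d)\le r_k/4$. Thus $\ell_j\ge\frac58a_jr_k$ there. For $i<j$, we have $\ell_i\le\frac94a_ir_k\le\frac9{16}a_jr_k$. For $j<i<k$ we have $t_i<0$, and for $i>k$ we have $t_i<r_i$, so $\ell_i<0$ in both cases.

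(c) Let $\lambda=-\sum r_i/\sum a_i^{-1}<0$, with sums over $k<i\le k'$. At the point with coordinates $t_i=r_i+\lambda/a_i$, all these $\ell_i$ equal $\lambda$, whereas $\ell_k=a_k(r_{k'}-r_k)+\lambda a_k/a_{k'}>\lambda$. So a relation $\sum c_i(\ell_i-\ell_k)=0$ forces $\sum c_i=0$, and then $\sum c_ia_iv_i=0$. The last equation makes all $c_ia_i$ equal. Hence all $c_i$ vanish.
\end{proof}

By (a) and~\eqref{eq:ak}, $F$ has growth $M$. Call $x$ a \emph{wall point} if exactly two functions $\ell_j,\ell_k$ attain the maximum at $x$. At such a point, $F(x)=\mu x+[p_j,p_k]$. If $F=S+S'$ with $S,S'$ maximally monotone, then $S(x)$ is therefore a segment $[u^-,u^+]$ with
\[
u^+-u^-=\theta_S(x)\,(p_k-p_j),\qquad 0\le\theta_S(x)\le1 .
\]
The next lemma says that a summand takes almost the same share $\theta_S$ of every jump of $F$.

\begin{lemma}[Rigidity]\label{lem:rigid}
Suppose that $\Delta=\mu\sum_k\delta_k\le1$, and let $F=S+S'$ with $S,S'$ maximally monotone. Then there is a number $\theta_0$ such that $|\theta_S(x)-\theta_0|\le C(d)\Delta$ at every wall point $x$.
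\end{lemma}
\begin{proof}
All implied constants depend only on $d$.

\emph{Step 1: $S$ is nearly skew-affine on each cell.} In the interior of $C_k$, the operator $S$ is single-valued and $0\le\ip{S(x)-S(x')}{x-x'}\le\mu|x-x'|^2$. By Lemma~\ref{lem:cells}(a,b), this interior has diameter $O(r_k)$ and contains a closed ball of radius $r_k/d$. So Lemma~\ref{lem:skew} gives a skew-affine $A_k$ with $S=A_k+O(\mu r_k)$ there.

Let $x$ be a wall point with indices $j<k$, and put $\nu=p_k-p_j$. For small $s>0$, the points $x+s\nu$ and $x-s\nu$ lie in the interiors of $C_k$ and $C_j$. As $s\downarrow0$, every limit point of $S(x\pm s\nu)$ lies in $S(x)$ and, by monotonicity, maximizes $\ip{\cdot}{\pm\nu}$ over $S(x)$. It therefore equals $u^\pm$, and we obtain
\begin{equation}\label{eq:jump}
A_k(x)-A_j(x)=\theta_S(x)(p_k-p_j)+O(\mu r_k).
\end{equation}

\emph{Step 2: one affine function describes $d+2$ consecutive cells.} For $m,\ell\in\mathcal A$, write
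\[
m\wedge\ell=m\nabla\ell-\ell\nabla m .
\]
This identifies the exterior square $\bigwedge^2\mathcal A$ with the space of skew-affine maps, as one sees on the basis $1,x_1,\dots,x_d$.

Fix $k$. Measure $x$ in units of $r_k$, operator values in units of $a_k$, and the $\ell_i$ in units of $a_kr_k$. In these units, the error in~\eqref{eq:jump} for indices in $\{k,\dots,k+d+1\}$ is $O(\eta)$, where $\eta=\mu\delta_k\le1$. The basis $f_i=\ell_{k+i}-\ell_k$ $(1\le i\le d+1)$ of $\mathcal A$ depends continuously on $d+1$ ratios in $[4,16]$, and on $k$ modulo $d+1$. It thus ranges over a compact set of bases, so the linear algebra below has uniform constants.

Let $k\le i<j\le k+d+1$. By Lemma~\ref{lem:cells}, the wall points with indices $i,j$ include a $(d-1)$-dimensional disc of radius $1/(2d)$ at distance $O(1)$ from the origin. Take orthonormal coordinates centered at the center of this disc, with the disc in $\{x_1=0\}$. Write $(A_j-A_i)(x)=b+Yx$ with $Y$ skew. By~\eqref{eq:jump}, on the disc the first component of this map is $O(1)$ and the others are $O(\eta)$. So $b_l$ and $Y_{ll'}$ are $O(\eta)$ for $l,l'\ge2$. Deleting these entries leaves $m\wedge x_1$, where $m=b_1+\sum_{l\ge2}Y_{1l}x_l=O(1)$. Since $\ell_j-\ell_i$ is a multiple of $x_1$ by a factor of modulus at least $3$,
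\begin{equation}\label{eq:pair}
A_j-A_i=m_{ij}\wedge(\ell_j-\ell_i)+O(\eta)\qquad\text{for some $m_{ij}\in\mathcal A$ with $m_{ij}=O(1)$.}
\end{equation}

Put $m^i=m_{k,k+i}$. For $1\le i<j\le d+1$, equation~\eqref{eq:pair} gives
\[
m^j\wedge f_j-m^i\wedge f_i=m_{k+i,k+j}\wedge(f_j-f_i)+O(\eta).
\]
Taking the exterior product with $f_j-f_i$ yields $(m^j-m^i)\wedge f_i\wedge f_j=O(\eta)$ in $\bigwedge^3\mathcal A$. That is, the $f_l$-coordinates of $m^i$ and $m^j$ differ by $O(\eta)$ whenever $l\notin\{i,j\}$. Define $m_k\in\mathcal A$ by copying, for each $l$, the $f_l$-coordinate of some $m^i$ with $i\ne l$. Then $m_k=O(1)$, and $m_k-m^i\in\R f_i+O(\eta)$ for every $i$. Hence
\begin{equation}\label{eq:window}
A_j-A_i=m_k\wedge(\ell_j-\ell_i)+O(\eta)\qquad\text{for all }k\le i,j\le k+d+1 .
\end{equation}

\emph{Step 3: the functions $m_k$ are close to one constant.} The units for $k$ and $k+1$ are comparable, and so are $\delta_k$ and $\delta_{k+1}$. Since $d\ge2$, the instances of~\eqref{eq:window} for $k$ and $k+1$ both cover the indices $k+1,k+2,k+3$. So the exterior products of $m_k-m_{k+1}$ with $f_2-f_1$ and with $f_3-f_1$ are $O(\eta)$. These two functions are uniformly linearly independent, so $m_k-m_{k+1}=O(\eta)$. Returning to the original units, we have
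\[
m_k(0)-m_{k+1}(0)=O(\mu\delta_k),\qquad \nabla m_k-\nabla m_{k+1}=O(\mu\delta_k/r_k),\qquad \nabla m_k=O(1/r_k).
\]
Sum the first estimate from $0$ to $k-1$. Sum the second from $k$ to infinity, noting that the gradients tend to zero by the third. With $\theta_0=m_0(0)$, this gives $m_k(0)=\theta_0+O(\Delta)$ and $\nabla m_k=O(\Delta/r_k)$. By~\eqref{eq:window},
\begin{equation}\label{eq:consecutive}
A_{k+1}(x)-A_k(x)=\theta_0(p_{k+1}-p_k)+O(\Delta a_k)\qquad\text{for }|x|\le\Lambda r_k .
\end{equation}

Finally, let $x$ be any wall point, with indices $j<k$. Then $|x|\le\Lambda r_j$, so we may sum~\eqref{eq:consecutive} over the indices $j,\dots,k-1$. The $a_i$ grow geometrically, so
\[
A_k(x)-A_j(x)=\theta_0(p_k-p_j)+O(\Delta a_k).
\]
Compare this with~\eqref{eq:jump}. Since $\mu r_k\le\Delta a_k$ and $|p_k-p_j|\ge\frac34a_k$, we get $\theta_S(x)=\theta_0+O(\Delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
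The operator $F$ is the subdifferential of the strongly convex function $g+\frac\mu2|x|^2$. Choose $\mu$ so small that $\Delta\le1$ and $C(d)\Delta\le\frac1{4N}$. Suppose that $F=S_1+\dots+S_N$ with each $S_i$ maximally monotone. We show that some summand is not acyclic.

At a fixed wall point, the shares $\theta_{S_i}$ add up to $1$, so some summand $S$ has share at least $1/N$ there. By Lemma~\ref{lem:rigid}, $\theta_S\ge c=\frac1{2N}$ at every wall point.

Let $\mathcal O$ be the dense open set on which only one $\ell_k$ attains the maximum. No three of the $\ell_k$ agree on a hyperplane. Otherwise one would be a convex combination of the other two, and so would never be the only maximizer, contrary to Lemma~\ref{lem:cells}(b). Hence, for almost every pair $x,x'\in\mathcal O$, the segment $[x,x']$ leaves $\mathcal O$ at only finitely many points, all of them wall points.

Along such a segment, $\ip{S}{x'-x}$ is nondecreasing. At each wall point it jumps by at least $c$ times the jump of the step function $\ip{\nabla g}{x'-x}$. Therefore
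\[
\ip{S(x')-S(x)}{x'-x}\ge c\,\ip{\nabla g(x')-\nabla g(x)}{x'-x}.
\]
Both $S$ and $\nabla g$ are continuous on $\mathcal O$, so $S-c\nabla g$ is monotone on all of $\mathcal O$. Let $R$ be its maximally monotone extension. Then $S$ and $\partial(cg)+R$ are maximally monotone extensions of $S|_{\mathcal O}$, so they coincide by Lemma~\ref{lem:max}. Since $g$ is not affine, $S$ is not acyclic.
\end{proof}

\begin{remark}
In the plane, the identity has the closed-form splitting $S_\pm(x)=\frac12x\pm(\log|x|)Jx$, with $S_\pm(0)=0$. Indeed, away from the origin $\sym DS_\pm=\xi\xi^\top/(2|x|^2)$ with $\xi=x\pm Jx$, so $S_\pm$ are monotone. If $h$ is convex and $S_\pm-\nabla h$ is monotone, then $\nabla h$ is locally Lipschitz away from the origin, and $D^2h=\gamma\,\xi\xi^\top$ almost everywhere with $\gamma\ge0$. The angular derivative of $\ip{\nabla h(x)}x-h(x)$ is then $\pm\gamma|x|^4$. It integrates to zero around almost every circle about the origin, so $\gamma=0$ and $h$ is affine.
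\end{remark}

\begin{remark}
Both $d\ge2$ and strong monotonicity are needed in Theorem~\ref{thm:main}(i). On the line, every maximally monotone operator is a subdifferential, so acyclic operators are constant. For $F=\partial|x_1|$, Lemma~\ref{lem:skew} with $\mu=0$ shows that each maximally monotone summand is skew-affine on both sides of the wall $\{x_1=0\}$. Its share of the jump is thus affine and bounded, hence constant. In any finite decomposition some share is positive, and the last proof shows that this summand is not acyclic.
\end{remark}

\begin{remark}
The operator in Theorem~\ref{thm:main}(ii) is set-valued, and by Theorem~\ref{thm:smooth} it cannot be replaced by a $C^1$ one. We do not know whether it can be replaced by a continuous one.
\end{remark}

\small
\begin{thebibliography}{99}
\bibitem{asplund} E.~Asplund. A monotone convergence theorem for sequences of nonlinear mappings. In \emph{Nonlinear Functional Analysis}, Proc. Sympos. Pure Math. 18, Part 1, pages 1--9. AMS, 1970.
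\bibitem{bianchi} M.~Bianchi, N.~Hadjisavvas, and S.~Schaible. On pseudomonotone maps $T$ for which $-T$ is also pseudomonotone. \emph{J. Convex Anal.}, 10:149--168, 2003.
\bibitem{bw} J.~M. Borwein and H.~Wiersma. Asplund decomposition of monotone operators. \emph{SIAM J. Optim.}, 18(3):946--960, 2007.
\bibitem{dm} B.~Dacorogna and P.~Marcellini. \emph{Implicit Partial Differential Equations}. Birkh\"auser, 1999.
\bibitem{johansen} S.~Johansen. The extremal convex functions. \emph{Math. Scand.}, 34:61--68, 1974.
\bibitem{lry} J.~Lee, E.~K. Ryu, and C.~Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{phelps} R.~R. Phelps. \emph{Convex Functions, Monotone Operators and Differentiability}. Springer, 2nd edition, 1993.
\bibitem{qi} L.~Qi. Uniqueness of the maximal extension of a monotone operator. \emph{Nonlinear Anal.}, 7:325--332, 1983.
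\bibitem{rw} R.~T. Rockafellar and R.~J.-B. Wets. \emph{Variational Analysis}. Springer, 1998.
\bibitem{shugart} H.~Shugart. Acyclic monotone operators are not closed under addition. arXiv:2604.22570, 2026.
\end{thebibliography}

\end{document}
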